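# Oblique Piecewise Toeplitz Sensing for Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The piecewise Toeplitz operator of Li, Rojas, Chatterjee and Hjalmarsson measures an $n_1\times n_2$ matrix against a window that slides vertically over one stored random array. This paper asks which way the window should slide. We determine, as a function of the step and up to constant factors, the number $M$ of measurements needed for the rank-$r$ restricted isometry property. Let $4\le r\le n_1\le n_2$. The vertical step needs $M\asymp n_1n_2$. The diagonal step stores at most twice as many numbers per measurement and needs only $M\asymp rn_2+rn_1\log(en_1/r)$. A diagonal step of logarithmic length attains the Gaussian rate $M\asymp r(n_1+n_2)$. The upper bounds hold for subgaussian arrays and give stable recovery of all low rank matrices by nuclear norm minimization. The lower bounds hold for every array, random or designed.

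## I. Introduction

Rank minimization recovers an $n_1\times n_2$ matrix $X$ of rank $r$ from linear measurements

$$\mathcal A(X)=\big[\langle A_0,X\rangle,\dots,\langle A_{M-1},X\rangle\big]^T. \tag{1}$$

Independent Gaussian matrices $A_k$ have the rank restricted isometry property (r-RIP) once $M$ is of order $r(n_1+n_2)$. Nuclear norm minimization then recovers every such $X$ stably [2], [3]. Storing the operator takes $n_1n_2M$ numbers.

Li, Rojas, Chatterjee and Hjalmarsson [1] reduce the memory to $O(\max(n_1,n_2)M)$. They multiply each column of $X$ by its own random Toeplitz matrix and add the results. They set the r-RIP aside and state a uniqueness guarantee at $M\gtrsim r^2(n_1+n_2)\log(n_1n_2)$, for $n_2=n_1^2$ and a fixed $X$ that follows a statistical model.

Their matrices $A_k$ are successive positions of a window moving vertically over one array. The memory saving comes from the overlap of the windows, and windows moving in any other direction overlap too. We ask whether the direction matters, and what the best step is.

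The two axis directions turn out to be exceptional. With the vertical step of [1], no array gives the r-RIP with $o(n_1n_2)$ measurements. With the diagonal step, in the same regime $n_2=n_1^2$ and with the same order of memory per measurement, a random array gives the r-RIP at the optimal rate $M\asymp r(n_1+n_2)$. The extra factor $r$, the logarithm and the model for $X$ all disappear. Theorem 1 gives the sharp order for general steps and shapes.

Section II defines the operators. Section III contains the main result and its proof. Section IV works out examples and Section V concludes. The Appendix contains the condition on the array, the quoted tools and three lemmas.

### A. Relations to Previous Works

The circulant version of the vertical operator appears in blind deconvolution [4] and in compressive multiplexing [5]. Guarantees there depend on a coherence or spectral flatness parameter of $X$; see also [6]. Our lower bound for the vertical step quantifies this familiar obstruction. Ahmed and Romberg [5] remove the dependence by adding a second layer of randomness, at the rate $r(n_1+n_2)\log^5(n_1n_2)$. Theirs is the closest uniform guarantee we know for a convolutional operator on low rank matrices. We use no second layer and obtain matching upper and lower bounds.

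Toeplitz and block diagonal operators are usually analyzed with the chaos bound of Krahmer, Mendelson and Rauhut [7], [8], which in these applications yields several logarithmic factors. We keep their decoupling step. We replace their chaining step by a weighted use of the matrix deviation inequality [18], [19].

Cutting a matrix along diagonals is an idea from rank-metric codes and identity testing, due to Roth [9] and to Forbes and Shpilka [10]. Their results are algebraic and do not give restricted isometries. It is also known that low rank Toeplitz matrices need very few measurements [11], which helps explain our result.

Outside the class of sliding windows there are other economical operators. Rank-one measurements allow recovery at the optimal rate, though without the r-RIP [12]. Subsampled Fourier maps with random signs use less memory, with additional logarithms in the bound on $M$ [13]. Multistage Johnson–Lindenstrauss maps attain the optimal $M$ [14]. Our claims about optimal memory concern sliding windows only.

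Lemma 2 bounds the injective norm of a sparse Gaussian tensor. Such norms were estimated by Boedihardjo [15] and determined in general by Dai and Wang [16]. We claim no novelty for that lemma and include a short proof for completeness.

## II. Oblique Piecewise Toeplitz Sensing

### A. Problem Formulation

Let $T_r$ be the set of real $n_1\times n_2$ matrices of rank at most $r$ and Frobenius norm at most $1$. The restricted isometry constant is

$$\delta_r=\sup_{X\in T_r}\Big|\,\|\mathcal A(X)\|^2-\|X\|_F^2\,\Big|.$$

Suppose that $\delta_{2r}\le 1/2$ and $\|y-\mathcal A(X)\|\le\varepsilon$. By [17], every minimizer $\hat X$ of $\|Z\|_*$ subject to $\|y-\mathcal A(Z)\|\le\varepsilon$ satisfies

$$\|\hat X-X\|_F\le C\big(\varepsilon+r^{-1/2}\|X-X_r\|_*\big), \tag{2}$$

where $X_r$ is a best rank-$r$ approximation of $X$. Our task is to find the smallest $M$ for which $\delta_r$ is small.

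Indices start at $0$, and $[n]=\{0,\dots,n-1\}$. The constants $C,c>0$ are absolute unless they carry a subscript. For a random variable we write $|Z|_\nu=(\mathbb E|Z|^\nu)^{1/\nu}$. A *Gaussian* array has independent standard normal entries. A *complex Gaussian* array has independent Gaussian real and imaginary parts, so its law is invariant under unitary maps.

### B. Sliding Windows

**Definition 1 (Sliding Window).** Let $W$ be a real array indexed by $\mathbb Z^2$, and let $1\le a\le n_1$ and $0\le b\le n_2$ be integers. The operator with *step* $(a,b)$ is

$$\mathcal A(X)_k=\frac{y_k(X)}{\sqrt M},\qquad y_k(X)=\sum_{i,j}W(i-ka,\,j-kb)\,X_{ij},\qquad k\in[M].$$

The step is *oblique* if $b\ge1$. Its *overlap* is

$$\ell=\min\big(\lceil n_1/a\rceil,\lceil n_2/b\rceil\big),\qquad\text{with } n_2/0=\infty .$$

Horizontal and negative steps reduce to these by transposition and reflection. Longer steps give disjoint windows, as does $a=n_1$. The operator of [1] has step $(1,0)$.

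Each window after the first uncovers $P=an_2+bn_1-ab$ new entries of $W$. The memory is therefore $n_1n_2+(M-1)P$.

**Proposition 1 (Piecewise Toeplitz Form).** The entries of $X$ can be rearranged, with zero padding, into vectors $x_\lambda\in\mathbb R^\ell$, $\lambda\in[P]$, so that

$$y_k(X)=\sum_{\lambda\in[P]}\sum_{t\in[\ell]}\xi_\lambda(t-k)\,x_\lambda(t), \tag{3}$$

where the $\xi_\lambda(t)$, $t\in\mathbb Z$, are distinct entries of $W$.

*Proof.* The cosets of $\mathbb Z(a,b)$ partition $\mathbb Z^2$. Exactly $P$ of them meet $[n_1]\times[n_2]$, each in at most $\ell$ consecutive points. Let $(i_\lambda,j_\lambda)$ be the first of these points. Extend $X$ by zero, and let $x_\lambda(t)$ and $\xi_\lambda(t)$ be the values of $X$ and $W$ at $(i_\lambda+ta,\,j_\lambda+tb)$. ∎

**Remark:** The following picture guides the proofs. If $X$ varies slowly along the step, then $y_k(X)$ varies slowly with $k$, and only about $M/\ell$ measurements are informative. For the vertical step the constant pieces form the matrices $\mathbf 1v^T$, an $n_2$-dimensional space of rank-one matrices. For the diagonal step they form the Toeplitz matrices, and those of rank $r$ have only $O(r)$ parameters.

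## III. Main Result and Proof

We begin with block diagonal operators. The first proposition controls blocks with $m$ rows by blocks with one row.

**Proposition 2 (Block Diagonal Bound).** Let $G_d,G_d'$, $d\in[N]$, be independent Gaussian matrices of a common size with $m$ rows, and let $g_d^T$ be the first row of $G_d$. Let $U$ be a set of block vectors $x=(x_d)$ with $\|x\|\le1$. For $\nu\ge1$ put

$$\Lambda(U)=\mathbb E\sup_{x\in U}\Big(\sum_d|g_d^Tx_d|^2\Big)^{1/2},\qquad \Lambda_\nu=\Lambda(U)+\sqrt\nu .$$

Then

$$\bigg|\sup_{x\in U}\Big|\Big(\sum_d\|G_dx_d\|^2\Big)^{1/2}-\sqrt m\,\|x\|\Big|\bigg|_\nu\le C\Lambda_\nu , \tag{4}$$

and, for every permutation $\pi$ of $[N]$,

$$\bigg|\sup_{x,x'\in U}\Big|\sum_d\big\langle G_dx_d,\,G'_{\pi d}x'_{\pi d}\big\rangle\Big|\bigg|_\nu\le C\big(\sqrt m\,\Lambda_\nu+\Lambda_\nu^2\big). \tag{5}$$

Inequality (5) also holds for complex vectors and complex Gaussian matrices.

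*Proof.* Let $\mu$ be the mean length of a Gaussian vector in $\mathbb R^m$, so that $|\mu-\sqrt m|\le1$. Put

$$F_d(v)=\|G_dv\|-\mu\|v\|,\qquad \Phi(z)=\sum_dF_d(z_d).$$

The processes $F_d$ are independent and centered. By Fact 2 of the Appendix,

$$\|\Phi(z)-\Phi(z')\|_{\psi_2}^2\le C\sum_d\|F_d(z_d)-F_d(z_d')\|_{\psi_2}^2\le C\|z-z'\|^2 .$$

Apply Fact 3 to $\Phi$ and to $-\Phi$ on the enlarged set

$$U^+=\{(w_dx_d)_d:\ x\in U,\ w\ge0,\ \|w\|\le1\}.$$

This gives

$$\mathbb E\sup_{U^+}(\pm\Phi)\le C\,\mathbb E\sup_{z\in U^+}\sum_dg_d^Tz_d\le C\Lambda(U).$$

By homogeneity, $\Phi((w_dx_d)_d)=\sum_dw_dF_d(x_d)$. The suprema of $\pm\Phi$ over $w$ are therefore the lengths of the positive and negative parts of the vector $(F_d(x_d))_d$. Hence

$$H=\sup_{x\in U}\Big(\sum_dF_d(x_d)^2\Big)^{1/2}$$

has mean at most $C\Lambda(U)$. It is a $1$-Lipschitz function of $(G_d)$, so $|H|_\nu\le C\Lambda_\nu$ by Fact 1. By the triangle inequality, the supremum in (4) is at most $H+1$. This proves (4).

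For (5), apply (4) to the matrices $[G_d\ \ G'_{\pi d}]$ and the set of all vectors $x^\pm=2^{-1/2}(x_d,\pm x'_{\pi d})_d$. This set has $\Lambda\le\sqrt2\,\Lambda(U)$. Let $D$ be the resulting supremum in (4). The sum in (5) is half the difference of the squared lengths of the images of $x^+$ and $x^-$. Since $\|x^+\|=\|x^-\|\le1$, its modulus is at most $2D(\sqrt m+D)$. Now use (4) at orders $\nu$ and $2\nu$.

In the complex case, expand $G,G',x,x'$ into real and imaginary parts. This gives sixteen real sums over the set $\operatorname{Re}U\cup\operatorname{Im}U$. Averaging over $\operatorname{Im}g_d$ and using Jensen's inequality shows that the real $\Lambda$ of this set is at most the complex $\Lambda(U)$. ∎

For a set $T$ of matrices, define

$$\Gamma(T)=\mathbb E\sup_{X\in T}\Big(\frac1\ell\sum_{k\in[\ell]}y_k(X)^2\Big)^{1/2},\qquad W\text{ Gaussian}.$$

The next proposition turns this upper bound on $\ell$ measurements into a two-sided bound on $M$ measurements. Condition 1, stated in the Appendix, says that $W$ is subgaussian.

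**Proposition 3 (Deviation Bound).** Let $W$ satisfy Condition 1, let $M\ge\ell$, and let $T$ be any subset of the Frobenius unit ball. For $\nu\ge1$,

$$\Big|\sup_{X\in T}\big|\|\mathcal A(X)\|^2-\|X\|_F^2\big|\Big|_\nu\le C_K(\eta+\eta^2),\qquad \eta=\big(\Gamma(T)+\sqrt\nu\big)\sqrt{\ell/M}.$$

*Proof.* Write $\Gamma_\nu=\Gamma(T)+\sqrt\nu$ and $m=\lfloor M/\ell\rfloor$. The quantity $\|\mathcal A(X)\|^2$ is a quadratic form in $W$ with mean $\|X\|_F^2$. By Lemma 1 it suffices to prove

$$\Big|\sup_{X\in T}\Big|\sum_{k\in[M]}y_k(X)\,y'_k(X)\Big|\Big|_\nu\le C\ell\big(\sqrt m\,\Gamma_\nu+\Gamma_\nu^2\big), \tag{6}$$

where $y$ and $y'$ come from two independent Gaussian arrays.

(1) *Triangular weights.* Let $\phi(k)=\max(1-|k|/\ell,0)$. Its translates by multiples of $\ell$ sum to $1$. Hence

$$\mathbf 1_{[M]}(k)=\psi(k)+\sum_{s=1}^{m-1}\phi(k-s\ell),$$

where $0\le\psi\le1$ and $\psi$ is supported in $[0,\ell)\cup[(m-1)\ell,(m+1)\ell)$.

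For an interval $I$ of length $\ell$, put $Y_I=\sup_T(\ell^{-1}\sum_{k\in I}y_k^2)^{1/2}$. This variable has mean $\Gamma(T)$ and is $1$-Lipschitz in $W$, so $|Y_I|_\nu\le C\Gamma_\nu$. By Cauchy–Schwarz, the part of the sum weighted by $\psi$ is at most three terms of the form $\ell\,Y_IY_I'$. It contributes at most $C\ell\,\Gamma_\nu^2$ to (6).

(2) *Independent cycles.* By (3), the term $\sum_k\phi(k)y_{s\ell+k}y'_{s\ell+k}$ involves only the entries $\xi_\lambda(t-s\ell)$ and $\xi'_\lambda(t-s\ell)$ with $-\ell<t\le2\ell$. Restrict $s$ to one residue class modulo $3$. These sets of entries are then disjoint, and it suffices to treat each class separately.

Put $N=3\ell$ and identify $(-\ell,2\ell]$ with $\mathbb Z_N$. Let $\zeta_{s,\lambda}(t)$ be $\xi_\lambda(t-s\ell)$ plus an independent Gaussian imaginary part. Define

$$z_{s,k}=\sum_\lambda\sum_{t\in[\ell]}\zeta_{s,\lambda}(t-k)\,x_\lambda(t),\qquad k\in\mathbb Z_N,$$

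and define $z'$ likewise. For $|k|<\ell$, the average of $z_{s,k}\overline{z'_{s,k}}$ over the imaginary parts is $y_{s\ell+k}y'_{s\ell+k}$. By Jensen's inequality it suffices to bound the supremum of the modulus of

$$\Sigma(X)=\sum_s\sum_{|k|<\ell}\phi(k)\,z_{s,k}\overline{z'_{s,k}} .$$

(3) *Diagonalization.* Let $\omega=e^{2\pi\mathrm i/N}$ and write

$$\zeta_{s,\lambda}(t)=N^{-1/2}\sum_{d\in\mathbb Z_N}G_d(s,\lambda)\,\omega^{-dt},\qquad \hat x_d(\lambda)=N^{-1/2}\sum_t x_\lambda(t)\,\omega^{-dt}.$$

The $G_d$ are independent complex Gaussian matrices with at most $m$ rows, and $\|\hat x\|=\|X\|_F$. Moreover $z_{s,k}=\sum_d\omega^{dk}(G_d\hat x_d)_s$. Therefore

$$\Sigma(X)=\sum_{f\in\mathbb Z_N}\hat\phi(f)\sum_d\big\langle G_d\hat x_d,\ G'_{d-f}\hat x_{d-f}\big\rangle,$$

where

$$\hat\phi(f)=\sum_k\phi(k)\omega^{fk}=\frac1\ell\Big|\sum_{k\in[\ell]}\omega^{fk}\Big|^2 .$$

These coefficients are nonnegative and sum to $N$. Applying (5) for each $f$, with $U=\{\hat x:X\in T\}$, gives

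$$\big|\sup_T|\Sigma|\big|_\nu\le CN\big(\sqrt m\,\Lambda_\nu+\Lambda_\nu^2\big).$$

Finally, Parseval's identity gives $\sum_d|(G_d\hat x_d)_s|^2=N^{-1}\sum_{k\in\mathbb Z_N}|z_{s,k}|^2$. Split $\mathbb Z_N$ into three runs of $\ell$ consecutive values of $k$. Within a run, the $2\ell-1$ values of $t-k$ are distinct modulo $N$. So the real and imaginary parts of each run have the law of $(y_k)_{k\in[\ell]}$, as processes in $X$. Hence $\Lambda(U)\le6\Gamma(T)$, and (6) follows. ∎

For $1\le r\le\min(n_1,n_2)$, define

$$M_*=\begin{cases}r(n_1+n_2)+r\ell\log(e+\ell/r)&\text{if } b\ge1,\\[2pt] \min(r,a)\,(n_1+\ell n_2)&\text{if } b=0.\end{cases} \tag{7}$$

**Proposition 4 (Width Bound).** Suppose that $b\ge1$, or that $b=0$ and $n_2\ge\log n_1$. Then $\ell\,\Gamma(T_r)^2\le CM_*$.

*Proof.* Put $N=2\ell$ and $\omega=e^{2\pi\mathrm i/N}$. In this proof $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, also for complex matrices. Note that $a\ell\le2n_1$ and $b\ell\le2n_2$.

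(1) *Oblique steps.* Write each row index and each column index uniquely as

$$i=a(\ell\sigma+t)+\alpha,\qquad j=b(\ell\sigma'+t')+\alpha',$$

with $t,t'\in[\ell]$, $\alpha\in[a]$ and $\alpha'\in[b]$. The parities of $\sigma$ and $\sigma'$ split $X$ into four submatrices of rank at most $r$. At the cost of a factor $4$ we treat one of them.

The pair $(\sigma,\alpha)$ takes at most $p=a\lceil n_1/(a\ell)\rceil\le3n_1/\ell$ values. The pair $(\sigma',\alpha')$ takes at most $q=b\lceil n_2/(b\ell)\rceil\le3n_2/\ell$ values. After permuting rows and columns and padding with zeros, the submatrix becomes a block matrix $(X_{t,t'})_{t,t'\in\mathbb Z_N}$ with $p\times q$ blocks. Its rank is at most $r$.

The $k$th window, $k\in[\ell]$, replaces $(t,t')$ by $(t-k,t'-k)\in(-\ell,\ell]^2$. Since the parity of $\sigma$ is fixed, the map $(t,\sigma,\alpha)\mapsto a(\ell\sigma+t)+\alpha$ is injective for $t\in(-\ell,\ell]$. The same holds for columns. Thus

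$$y_k=\sum_{t,t'\in\mathbb Z_N}\langle W_{t-k,t'-k},X_{t,t'}\rangle,\qquad k\in[\ell],$$

with independent Gaussian blocks $W_{t,t'}$ indexed by $\mathbb Z_N^2$.

Add independent imaginary parts to these blocks and let $k$ range over $\mathbb Z_N$. Both changes can only increase $\sum_k|y_k|^2$. Write

$$W_{t,t'}=\frac1N\sum_{f,f'}G_{ff'}\,\omega^{-ft-f't'},\qquad \hat X_{ff'}=\frac1N\sum_{t,t'}X_{t,t'}\,\omega^{-ft-f't'} .$$

The $k$th output is now $\sum_{f,f'}\omega^{(f+f')k}\langle G_{ff'},\hat X_{ff'}\rangle$. By Parseval's identity, the original outputs satisfy

$$\frac1\ell\sum_{k\in[\ell]}y_k^2\le2\sum_{d\in\mathbb Z_N}\Big|\sum_{f+f'=d}\langle G_{ff'},\hat X_{ff'}\rangle\Big|^2. \tag{8}$$

The array $G$ is complex Gaussian. The matrix $\hat X$ arises from $(X_{t,t'})$ by unitary multiplications on the left and right. Its real and imaginary parts therefore have rank at most $2r$ and Frobenius norm at most $1$.

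Split $G$ and $\hat X$ into real and imaginary parts, and dualize the Euclidean norm in $d$ by a unit vector $w$. In the notation of Lemma 3, (8) gives $\Gamma(T_r)\le C\beta_{2r}(p,q)$. That lemma yields

$$\ell\,\Gamma(T_r)^2\le C\ell r\big(p+q+\log(e+\ell/r)\big)\le CM_* .$$

(2) *Vertical steps.* Cut $X$ into consecutive $a\times n_2$ blocks $X_t$, padded with zeros, so that $y_k=\sum_t\langle W_{t-k},X_t\rangle$. The same computation in the single variable $t$ gives

$$\frac1\ell\sum_{k\in[\ell]}y_k^2\le2\sum_{d\in\mathbb Z_N}|\langle G_d,\hat X_d\rangle|^2,\qquad \sum_d\|\hat X_d\|_F^2\le1 .$$

The $a$ rows of $\hat X_d$ are combinations of rows of $X$, so its rank is at most $r'=\min(r,a)$. A Gaussian $a\times n_2$ matrix has mean operator norm at most $\sqrt a+\sqrt{n_2}$. Fact 1 now gives

$$\Gamma(T_r)\le\sqrt{2r'}\;\mathbb E\max_d\|G_d\|\le C\sqrt{r'(a+n_2+\log N)} .$$

The claim follows from $a\ell\le2n_1$ and $\log N\le Cn_2$. ∎

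The lower bounds use no randomness. Define the shift $(\mathcal SX)_{ij}=X_{i+a,j+b}$, with $X$ extended by zero. It does not increase rank.

**Proposition 5 (Packing Bound).** Let $W$ be any array, and suppose that

$$\|X\|_F\le\|\mathcal A(X)\|\le\kappa\|X\|_F\qquad\text{whenever }\operatorname{rank}X\le r. \tag{9}$$

Then $M\ge r\max(n_1,n_2)\ge r\ell$.

Further, let $\mathcal F$ be a finite family of matrices that vanish on the first $a$ rows and the first $b$ columns. Suppose that for distinct $X,X'\in\mathcal F$ the matrices $X$, $X-X'$ and $\mathcal SX-X$ have rank at most $r$, and that

$$\|X\|_F\le2,\qquad\|X-X'\|_F\ge1,\qquad\|\mathcal SX-X\|_F\le36/\ell .$$

Then

$$M\ge\frac{\ell\log|\mathcal F|}{145\,\kappa\log(9\kappa)} .$$

*Proof.* The operator is injective on the matrices supported on $r$ fixed rows, and on those supported on $r$ fixed columns. This gives the first claim.

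For $X\in\mathcal F$, a change of summation index shows that $\mathcal A(X)_{k+1}=\mathcal A(\mathcal SX)_k$. By (9), the vector of successive differences of $\mathcal A(X)$ has length at most $36\kappa/\ell$.

Cut $[M]$ into runs of length $h=\lceil\ell/(144\kappa)\rceil$, the last possibly shorter. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each run. Comparing each entry with the first entry of its run and using Cauchy–Schwarz gives

$$\|\mathcal A(X)-\Pi\mathcal A(X)\|\le(h-1)\cdot36\kappa/\ell\le1/4 .$$

The points $\Pi\mathcal A(X)$, $X\in\mathcal F$, are therefore $1/2$-separated. They lie in a ball of radius $2\kappa$ and dimension $\lceil M/h\rceil\le145\kappa M/\ell$. Comparing volumes gives $|\mathcal F|\le(8\kappa+1)^{145\kappa M/\ell}$. ∎

**Theorem 1 (Main Result).** Let $\mathcal A$ have step $(a,b)$ and overlap $\ell$. Let $1\le r\le\min(n_1,n_2)$, and let $M_*$ be given by (7).

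*(i) Sufficiency.* Let $W$ satisfy Condition 1 and let $0<\delta<1$. If $b=0$, assume $n_2\ge\log n_1$. If

$$M\ge C_K\,\delta^{-2}M_*,$$

then $\delta_r\le\delta$ with probability at least $1-\exp(-c_K\delta^2M/\ell)$.

*(ii) Necessity.* Let $W$ be any array. If $b\ge1$, assume $r\ge4$. If some scalar multiple of $\mathcal A$ satisfies (9), then

$$M\ge\frac{c\,M_*}{\kappa\log(9\kappa)} .$$

In particular, $\delta_r\le1/2$ forces $M\ge cM_*$.

*Proof.* (1) *Sufficiency.* Take $\nu=c_K\delta^2M/\ell$ in Proposition 3. Choose first $c_K$ small and then $C_K$ large. Since $M_*\ge\ell$, we have $M\ge\ell$ and $\nu\ge1$. Propositions 3 and 4 give $|\delta_r|_\nu\le\delta/e$. Markov's inequality gives $\Pr\{\delta_r>\delta\}\le e^{-\nu}$.

For necessity, rescale $W$ so that (9) holds. Put $L=\ell-1$, so that $aL\le n_1$ and $bL\le n_2$. For $L\ge2$ we use the taper $\rho(t)=\sin(\pi t/L)$. It satisfies

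$$\rho(0)=\rho(L)=0,\qquad\sum_{t\in[L]}\rho(t)^2=L/2,\qquad|\rho(t+1)-\rho(t)|\le\pi/L .$$

(2) *Necessity for vertical steps.* If $\ell\le2$, the bound $M\ge r\max(n_1,n_2)$ suffices. Otherwise let $r'=\min(r,a)$, and consider the $a\times n_2$ matrices $Z$ supported on their first $r'$ rows. A maximal $1$-separated subset of the ball of radius $2$ in this space has at least $2^{r'n_2}$ elements. For each such $Z$ put

$$X_{at+\alpha,\,j}=\sqrt{2/L}\;\rho(t)\,Z_{\alpha j},\qquad t\in[L],\ \alpha\in[a],$$

and set the other entries to zero.

The map $Z\mapsto X$ is a linear isometry, and $X$ vanishes on the first $a$ rows. The matrices $X$, $X-X'$ and $\mathcal SX-X$ have rank at most $r'$. Also $\|\mathcal SX-X\|_F\le2\sqrt2\,\pi/L\le36/\ell$. Proposition 5 gives $M\ge c\,r'\ell n_2/(\kappa\log 9\kappa)$. Together with $M\ge rn_1$, this proves the claim.

(3) *Necessity for oblique steps.* If $\ell<64r$, the bound $M\ge r\max(n_1,n_2)\ge r\ell$ suffices. Otherwise let $E$ be the set of even integers in $[2,L/4]$, so that $|E|\ge\ell/16$. For $f\in E$ define the $L\times L$ matrix

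$$Q_f(t,t')=\frac4L\,\rho(t)\rho(t')\cos\frac{2\pi f(t-t')}L .$$

On $\mathbb Z_L$, the function $\rho^2$ contains only the frequencies $0$ and $\pm1$. The vectors $\sqrt{2/L}\,\rho(t)e^{\pm2\pi\mathrm ift/L}$, $f\in E$, are therefore orthonormal. So the $Q_f$ are mutually orthogonal projections of rank $2$.

Let $s=\lfloor r/4\rfloor\ge r/8$. By Fact 6, there are at least $(\ell/(16r))^{s/2}$ sets $J\subset E$ of size $s$ whose pairwise intersections have size less than $s/2$. Put

$$Y_J=s^{-1/2}\sum_{f\in J}Q_f .$$

These matrices have rank $2s\le r/2$, norm $\sqrt2$, and mutual distances at least $\sqrt2$.

Set $X_{at,\,bt'}=Y_J(t,t')$ for $t,t'\in[L]$, and set the other entries to zero. Then $X$ vanishes on the first $a$ rows and the first $b$ columns, and the rank conditions of Proposition 5 hold. The only possibly nonzero entries of $\mathcal SX-X$ are

$$\big[\rho(t+1)\rho(t'+1)-\rho(t)\rho(t')\big]\cdot\frac4{L\sqrt s}\sum_{f\in J}\cos\frac{2\pi f(t-t')}L,\qquad t,t'\in[L].$$

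The bracket has modulus at most $2\pi/L$, and the matrix of cosine sums has Frobenius norm $L\sqrt{s/2}$. Hence $\|\mathcal SX-X\|_F\le4\sqrt2\,\pi/L\le36/\ell$.

Proposition 5 gives $M\ge c\,r\ell\log(e+\ell/r)/(\kappa\log9\kappa)$. Together with $M\ge r\max(n_1,n_2)$, this completes the proof. ∎

**Remark:** 1) Doubling $r$ at most doubles $M_*$. So $M\ge C_KM_*$ measurements give the recovery bound (2) with high probability, simultaneously for all $X$ and all noise vectors.

2) Part (ii) concerns conditioning. It does not rule out uniqueness from fewer exact measurements, which is the question studied in [1].

3) Proposition 3 applies to any signal set, also for the original step $(1,0)$. For $\ell=1$, the quantity $\Gamma(T)$ is the Gaussian width of $T\cup(-T)$. The dependence on $\Gamma(T)$ cannot be avoided. For Gaussian $W$, the first $\ell$ outputs alone give $\mathbb E\sup_T\|\mathcal A(X)\|\ge\Gamma(T)\sqrt{\ell/M}$.

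## IV. Examples

The table lists the smallest $M$ that allows $\delta_r\le1/2$, and the memory at that $M$. The entries are sharp orders from Theorem 1, for $4\le r\le n_1\le n_2$.

| Shape | Step | Measurements | Memory |
|---|---|---|---|
| any | disjoint windows | $rn_2$ | $rn_1n_2^2$ |
| any | $(1,0)$, as in [1] | $n_1n_2$ | $n_1n_2^2$ |
| $n_2\ge n_1\log n_1$ | $(1,1)$ | $rn_2$ | $rn_2^2$ |
| $n\times n$ | $(a,0)$ | $\min(r,a)\,n^2/a$ | $\min(r,a)\,n^3$ |
| $n\times n$ | $(1,1)$ | $rn\log(en/r)$ | $rn^2\log(en/r)$ |
| $n\times n$ | $(s,s)$, $s=\lceil\log(en/r)\rceil$ | $rn$ | $rn^2\log(en/r)$ |

The third row includes the regime $n_2=n_1^2$ of [1].

For square matrices, the last row minimizes both resources at once, over all steps and all arrays. Its number of measurements is optimal by Proposition 5. For the memory, note that a step with overlap $\ell$ stores $\asymp Mn^2/\ell$ numbers. For an oblique step this is at least

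$$c\,rn^2\Big(\frac n\ell+\log\Big(e+\frac\ell r\Big)\Big)\ge c\,rn^2\log\frac{en}r .$$

For a step along an axis it is at least $cn^3\ge c\,rn^2\log(en/r)$.

## V. Conclusion

We have determined how the step of a sliding window governs its restricted isometry constants on low rank matrices. Toeplitz pieces taken along columns allow compression by only a constant factor. Pieces taken along diagonals give stable recovery of all low rank matrices, at the Gaussian rate when the matrix is wide or the step has logarithmic length. The constants are not optimized, and the logarithmic lower bound for oblique steps is not proved for $r\le3$.

## VI. Appendix

*Condition 1* ($W$). The entries of $W$ are independent, with mean $0$, variance $1$ and subgaussian norm $\|W(i,j)\|_{\psi_2}\le K$. This covers Gaussian entries, random signs and the bounded entries of [1].

We use the following published facts.

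*Fact 1* (Gaussian concentration [23]). If $F\ge0$ is a $\theta$-Lipschitz function of a Gaussian vector, then $\Pr\{F>\mathbb EF+s\}\le e^{-s^2/(2\theta^2)}$. Consequently $|F|_\nu\le\mathbb EF+C\theta\sqrt\nu$. For $n$ such functions, $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+C\theta\sqrt{\log n}$.

*Fact 2* ([18], [19]). For a Gaussian matrix $G$, the process $F(v)=\|Gv\|-\mathbb E\|Gv\|$ satisfies $\|F(v)-F(v')\|_{\psi_2}\le C\|v-v'\|$.

*Fact 3* (Talagrand's comparison inequality [20, Sec. 8.6]). If a centered process on $U\subset\mathbb R^n$ satisfies $\|\Phi(z)-\Phi(z')\|_{\psi_2}\le\|z-z'\|$, then $\mathbb E\sup_U\Phi\le C\,\mathbb E\sup_{z\in U}g^Tz$, where $g$ is Gaussian.

*Fact 4* ([21]). Let $Y$ be symmetric, with independent centered normal entries of arbitrary variances on and above the diagonal, and with rows $Y_i$. For $\nu\ge2$, its Schatten norm satisfies $\mathbb E\|Y\|_{S_\nu}\le C\,\mathbb E(\sum_i\|Y_i\|^\nu)^{1/\nu}$, with $C$ independent of $\nu$.

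*Fact 5* (Decoupling [22, Thm. 8.11] and contraction [23, Lemma 4.6]). Let $v_{ij}$ and $v_i$ be vectors in a normed space, and let $\nu\ge1$. If $\xi$ has independent centered entries and $\xi'$ is an independent copy, then

$$\Big|\,\Big\|\sum_{i\ne j}\xi_i\xi_jv_{ij}\Big\|\,\Big|_\nu\le4\,\Big|\,\Big\|\sum_{i,j}\xi_i\xi_j'v_{ij}\Big\|\,\Big|_\nu .$$

If $(\eta_i)$ and $(\zeta_i)$ are sequences of independent symmetric variables, $A\ge1$, and $\Pr\{|\eta_i|>t\}\le A\Pr\{|\zeta_i|>t\}$ for all $t>0$, then

$$\Big|\,\Big\|\sum_i\eta_iv_i\Big\|\,\Big|_\nu\le A\,\Big|\,\Big\|\sum_i\zeta_iv_i\Big\|\,\Big|_\nu .$$

*Fact 6* ([22, Lemma 10.12]). For $s<n$, a set of size $n$ has at least $(n/(4s))^{s/2}$ subsets of size $s$ whose pairwise intersections have size less than $s/2$.

The first lemma follows the argument of [7].

**Lemma 1.** Let the entries of a vector $\xi$ satisfy Condition 1, and let $g,g'$ be independent Gaussian vectors. For any bounded set $\mathcal Q$ of matrices and any $\nu\ge1$,

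$$\Big|\sup_{Q\in\mathcal Q}|\xi^TQ\xi-\operatorname{Tr}Q|\Big|_\nu\le C_K\Big|\sup_{Q\in\mathcal Q}|g^TQg'|\Big|_\nu .$$

*Proof.* For the off-diagonal part, decouple by Fact 5. Then symmetrize and contract, first in $\xi$ and then in $\xi'$, using $\Pr\{|\xi_i|>t\}\le C\Pr\{CK|g_i|>t\}$.

The diagonal part is $\sum_iQ_{ii}(\xi_i^2-1)$. Symmetrization replaces it by $2\sum_iQ_{ii}\epsilon_i\xi_i^2$, with independent random signs $\epsilon_i$. Since $\Pr\{\xi_i^2>t\}\le C\Pr\{CK^2|g_ig_i'|>t\}$, contraction replaces this by $C_K\sum_iQ_{ii}g_ig_i'$. The last sum is the average of $\sum_{i,j}Q_{ij}(\epsilon_ig_i)(\epsilon_jg_j')$ over the signs. Jensen's inequality finishes the proof. ∎

**Lemma 2.** Let $N\ge2$, let $(g_{ij})_{i,j\in\mathbb Z_N}$ be Gaussian, and put $\tau(u,v,w)=\sum_{i,j}g_{ij}u_iv_jw_{i+j}$. Then

$$\mathbb E\sup_{\|u\|,\|v\|,\|w\|\le1}|\tau(u,v,w)|\le C\sqrt{\log N}.$$

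*Proof.* Any two of $i$, $j$, $i+j$ determine the third. So each estimate below holds for every ordering of the three arguments.

For $1\le k\le2N$, let $V_k=\{w:\|w\|\le1,\ \|w\|_\infty\le(k\log N)^{-1/2}\}$. Fix unit vectors $u,v$. The variable $\sup_{w\in V_k}|\tau(u,v,w)|$ has mean at most $(\mathbb E\|\tau(u,v,\cdot)\|^2)^{1/2}=1$. It is $(k\log N)^{-1/2}$-Lipschitz in $g$.

Take a $1/4$-net in the unit sphere of each coordinate subspace of dimension $\min(k,N)$. This needs at most $(9N)^k$ points in total. By bilinearity, restricting $k$-sparse unit vectors $u,v$ to these nets loses at most a factor $2$.

Let $R$ be the supremum of $|\tau|$ over all $k$, all $k$-sparse unit $u,v$, all $w\in V_k$, and the three choices of the argument that lies in $V_k$. By Fact 1,

$$\Pr\{R>2(1+s)\}\le3\sum_{k\ge1}(9N)^{2k}N^{-s^2k/2}.$$

Hence $\mathbb ER\le C$. By homogeneity, for $k$-sparse $u,v$ and every $w$,

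$$|\tau(u,v,w)|\le R\,\|u\|\|v\|\big(\|w\|+\sqrt{k\log N}\,\|w\|_\infty\big). \tag{10}$$

Now take arbitrary unit vectors $u,v,w$. Sort the entries of each by decreasing modulus, and write $w_1^*\ge w_2^*\ge\cdots$ for the sorted moduli of $w$. For $0\le t\le\log_2N$, let the level $u^t$ keep the entries of $u$ in sorted positions $2^t,\dots,2^{t+1}-1$. Define $v^t$ and $w^t$ likewise.

Expand $\tau$ over triples of levels. Divide the triples into six classes according to the order of the three levels, breaking ties by argument position. Up to the ordering of the arguments, each class sums to

$$\sum_t\tau(u^{\le t},v^t,w^{\ge t}),$$

where either inequality may be strict. The first two arguments are $2^{t+1}$-sparse, and $\|w^{\ge t}\|_\infty\le w^*_{2^t}$. Monotonicity gives $\sum_t2^t(w^*_{2^t})^2\le2$. By (10) and Cauchy–Schwarz, the class contributes at most

$$R\sum_t\|v^t\|\Big(1+\sqrt{2^{t+1}\log N}\;w^*_{2^t}\Big)\le R\Big(\sqrt{1+\log_2N}+2\sqrt{\log N}\Big).\qquad∎$$

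**Lemma 3.** Let $N\ge2$, and let $G_{ij}$, $i,j\in\mathbb Z_N$, be independent Gaussian $p\times q$ matrices. For $w\in\mathbb R^N$, let $B(w)$ be the block matrix $(w_{i+j}G_{ij})_{i,j}$. Let $\|B\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $B$. Equivalently, it is the supremum of $\langle B,Y\rangle$ over $\operatorname{rank}Y\le r$ and $\|Y\|_F\le1$. Then, for every integer $r\ge1$,

$$\beta_r(p,q):=\mathbb E\sup_{\|w\|\le1}\|B(w)\|_{(r)}\le C\sqrt{r\big(p+q+\log(e+N/r)\big)} .$$

*Proof.* (1) *Ranks $r\le\sqrt N$.* For a block vector $v=(v_j)$, put $x_i=(w_{i+j}v_j)_j$ and $G_i=[G_{i0}\ \cdots\ G_{i,N-1}]$. Then

$$\|B(w)v\|^2=\sum_i\|G_ix_i\|^2,\qquad\|x\|=\|w\|\|v\| .$$

Apply (4) with $m=p$ to the set of these $x$ with $\|w\|,\|v\|\le1$. Its $\Lambda$ equals $\beta_1(1,q)$, so

$$\beta_1(p,q)\le\sqrt p+C\big(\beta_1(1,q)+1\big).$$

By transposition, $\beta_1(1,q)=\beta_1(q,1)\le\sqrt q+C(\beta_1(1,1)+1)$. Lemma 2 gives $\beta_1(1,1)\le C\sqrt{\log N}$. The claim follows because $\beta_r\le\sqrt r\,\beta_1$ and $\log N\le2\log(N/r)$.

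(2) *Ranks $r>\sqrt N$.* First fix $w$ with $\|w\|\le1$. Put $n=N(p+q)$ and $\nu=2\log(e+n/r)$. Each of the $n$ rows of the symmetric dilation of $B(w)$ has independent normal entries, with variances at most $1$ and total variance at most $p+q$. Hölder's inequality and Facts 4 and 1 give

$$\mathbb E\|B(w)\|_{(r)}\le Cr^{1/2-1/\nu}n^{1/\nu}\sqrt{p+q+\nu}\le C\sqrt{r\big(p+q+\log(e+N/r)\big)}=:E_0 .$$

Moreover, $\|B(w)\|_{(r)}$ is $\|w\|_\infty$-Lipschitz in $G$, and it is a seminorm in $w$.

Let $k=\min(r,N)$. Every $w$ in the unit ball is the sum of a $k$-sparse vector in the unit ball and a vector in

$$V=\{w:\|w\|\le1,\ \|w\|_\infty\le r^{-1/2}\}.$$

A symmetric convex body of dimension $d$ has a $1/2$-net, in its own norm, with at most $5^d$ points. The supremum of a seminorm over the body is at most twice its maximum over the net. Apply this to $V$ and to the $\binom Nk$ coordinate balls of dimension $k$. By Fact 1,

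$$\beta_r(p,q)\le4E_0+C\sqrt{k\log(5eN/k)}+C\sqrt{N/r}.$$

The second term is at most $C\sqrt{r\log(e+N/r)}$. The third is at most $C\sqrt r$, since $r>\sqrt N$. ∎
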